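# One Diagonal Move Creates an Accuracy-Interpretability Tradeoff in Mazes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mansour, Moshkovitz and Rudin proved that a maze with $k$ box obstacles in constant dimension has an optimal policy given by a linear decision tree of depth $O(\log k)$. Their agent moves along one axis at a time. We show that the theorem depends on this restriction. In any dimension $d\ge3$, adding one diagonal action that is cheaper than the axis moves it replaces raises the required depth to $\Omega(k)$. When all diagonal actions are available at unit cost, we determine the whole tradeoff. The depth needed to come within a factor $1+\varepsilon$ of optimal is $\Theta(\min\{k\log k,\ \log(k/\varepsilon)\})$. In particular, an optimal tree may need $k^{\Omega(k)}$ leaves in three dimensions.

## 1 Introduction

A small decision tree is a policy that a person can inspect, so it is useful to know when such a policy can also be optimal. Mansour, Moshkovitz and Rudin (2022) gave a positive answer for mazes in $\mathbb Z^d$ with $k$ axis-aligned obstacles. They compress the maze to a grid of $O(k^d)$ corners and obtain an optimal tree of depth $O(\log k)$ for constant $d$. They close by asking how far the result generalizes.

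We study a very small generalization. The states and obstacles stay the same and the dynamics stay deterministic, but the agent may also step diagonally. This is the usual model of a robot on a grid with 18 or 26 neighbors, or of a machine whose motors can run simultaneously. The required depth grows exponentially.

**Theorem 1 (main theorem, informal).** *In every fixed dimension $d\ge 3$, an agent that moves like a chess king needs trees of depth $\Theta(k\log k)$ to act optimally among $k$ obstacles. For depths between order $\log k$ and order $k\log k$, the worst-case relative loss is $2^{-\Theta(\mathrm{depth})}$.*

A diagonal move does two jobs at once, so the cost of a route is the larger of two workloads. We build mazes in which the agent can transfer work from one workload to the other in many ways, and in which its first move decides whether the two can be balanced exactly.

### Summary of Contribution

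- **A tight tradeoff.** For king moves we determine the depth up to constant factors, for all $k$ and $\varepsilon$ (Theorem 2).
- **Every useful diagonal is costly.** A single cheaper diagonal action forces depth $\Omega(k)$ (Theorem 3). This covers the 18- and 26-neighbor grids, with unit or Euclidean costs.
- **Simple tests suffice.** The lower bounds allow arbitrary linear tests. The matching trees only compare $s_i$ or $s_i\pm s_j$ with constants.
- **Proof methodology.** We certify costs with two "clocks". To reach $k\log k$, we make the agent pass each of $\Theta(k)$ choices $\Theta(k)$ times, using only $O(k)$ obstacles.

### Related Work

**Interpretable policies.** Vos and Verwer (2023) compute optimal size-limited trees for given MDPs. Kinská et al. (2026) shrink trees by allowing a small loss. Shabadi, Fijalkow and Matricon (2024) prove upper bounds on the size of optimal programmatic policies in planar gridworlds. We know of no earlier superlogarithmic depth lower bound for mazes of fixed dimension.

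**Shortest paths in three dimensions.** The idea of repeatedly splitting a family of shortest paths is due to Canny and Reif (1987), who used it to prove NP-hardness among polyhedral obstacles. Mitchell and Sharir (2004) proved hardness for Euclidean paths among stacked axis-aligned rectangles. Appendix B adapts path splitting and stacking to arbitrary diagonal actions. When each split uses its own obstacles, the method produces $2^{O(k)}$ paths and can give a depth bound of order at most $k$. Our main construction goes past this limit. Our approximate upper bound follows the discretization idea of Papadimitriou (1985).

**Sums and maxima.** Agarwal et al. (2026) show that planning for two square robots in a rectilinear environment is polynomial for the sum of the path lengths and NP-hard for the makespan. The same contrast drives our results. Our bounds are unconditional, and they hold however much computation is spent on finding the tree.

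## 2 Setup and Problem Formulation

### 2.1 Maze Definition

An *action model* is a set $A\subseteq\{-1,0,1\}^d\setminus\{0\}$ containing all $\pm e_i$, with costs $c:A\to[1,\infty)$ such that $c(\pm e_i)=1$. An action $a$ is a *shortcut* if $c(a)<\|a\|_1$. The *king model* has all $3^d-1$ actions, each of cost 1. Hidden constants may depend on $d$ and on the model.

A *box* is a product of intervals. A maze consists of at most $k$ bounded boxes, called obstacles, which may overlap, and a goal $g\in\mathbb Z^d$ outside them. A state $s\in\mathbb Z^d$ is *free* if it lies in no obstacle. Action $a$ moves the agent from $s$ to $s+a$ if that state is free, and otherwise leaves it in place. We write $V^\pi(s)$ for the cost of reaching $g$ under a policy $\pi:\mathbb Z^d\to A$, and $V^*(s)$ for the optimal cost.

The geometry of a model is described by
$$P=\{p\in\mathbb R^d:\ p\cdot a\le c(a)\text{ for all }a\in A\},\qquad N(u)=\max_{p\in P}p\cdot u .$$
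The polytope $P$ contains all $\pm e_i$ and lies in $[-1,1]^d$. A walk with displacement $u$ costs at least $N(u)$. The *length* of a polygonal path is measured with $N$. In the king model, $N=\|\cdot\|_\infty$.

### 2.2 Interpretable Policy

An inner node of a tree compares an affine function of the state with zero, and has two or three children. Each leaf holds an action. The points reaching a leaf form a convex set, which gives the following.

**Claim 1.** *Suppose states $s_1,\dots,s_K$ lie in this order on a line, and a tree gives consecutive ones different actions. Then it has at least $K$ leaves, and depth at least $\log_3K$.*

*Proof.* If $s_i$ and $s_j$ share a leaf and $i<j$, then $s_{i+1}$ is in that leaf too, a contradiction. ∎

### 2.3 Problem Formulation and Main Theorems

A policy is *$\varepsilon$-optimal* if $V^\pi(s)\le(1+\varepsilon)V^*(s)$ for every free state $s$ from which the goal is reachable. Let $D(k,\varepsilon)$ be the least depth such that every maze with at most $k$ obstacles has an $\varepsilon$-optimal tree of at most that depth. Throughout, $k\ge2$ and $0\le\varepsilon\le1$, with $\log(k/0)=\infty$.

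**Theorem 2 (main theorem, formal).** *In the king model of any fixed dimension $d\ge3$,*
$$D(k,\varepsilon)=\Theta\big(\min\{k\log k,\ \log(k/\varepsilon)\}\big).$$

**Theorem 3.** *In every action model with $d\ge3$ that has a shortcut,*
$$D(k,\varepsilon)=\Omega\big(\min\{k,\ \log(k/\varepsilon)\}\big).$$

One may prefer to forbid corner cutting, by allowing a move only if every state of the box spanned by $s$ and $s+a$ is free. Both lower bounds hold under this rule as well. An action that is not a shortcut can then be replaced by axis moves, so the theorem of Mansour, Moshkovitz and Rudin applies to models without shortcuts. Under this rule we get a dichotomy for $d\ge3$: **$D(k,0)=O(\log k)$ if there is no shortcut, and $D(k,0)=\Omega(k)$ otherwise.**

## 3 Gentle Start: Two Clocks

This section gives intuition only. Picture a king climbing a vertical wall. It advances horizontally and vertically in the same step. Let one clock record its horizontal progress and another its vertical progress. The time spent is at least the larger reading.

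The king now steps onto a horizontal landing, crosses it diagonally, and continues up a perpendicular wall. The clock that measured height follows the motion away from the first wall, and so becomes the horizontal clock of the second wall. The other clock takes over the height. Raising the landing by $h$ therefore gives one clock $h$ more work and the other $h$ less.

If there are landings at several heights, a route costs at least $\max\{T+\psi,T-\psi\}$. Here $T$ is independent of the route, and $\psi$ is an offset determined by the starting point plus a signed sum of the chosen heights. The agent wants $\psi=0$.

We give the maze two entrances, one leading to even sums and the other to odd sums. As the starting point slides along a line, the correct entrance alternates. Claim 1 then forces one leaf for each achievable sum.

## 4 Building a Maze That Needs a Deep Tree

### 4.1 Blueprints

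We design mazes in continuous space and discretize them afterwards. A *blueprint* has three parts.

- **Rooms.** These are finitely many compact boxes, possibly flat. Their union is $X$, and it contains a goal point $g$.
- **Clocks.** Each room $R$ has a pair $(\alpha_R,\beta_R)$ of affine functions whose gradients lie in $P$. Its *mean* is $\varphi_R=(\alpha_R+\beta_R)/2$ and its *imbalance* is $\psi_R=(\alpha_R-\beta_R)/2$.
- **A fork.** This is an axis-parallel rectangle $\Pi$ of width $\delta$ that meets $X$ exactly in its two long sides. These sides are $\sigma^0(t)=o+te$ and $\sigma^1(t)=o+te+\delta e'$, where $t$ ranges over an interval and $e,e'$ are distinct coordinate vectors. Side $\sigma^b$ lies in a room $R^b$.

A blueprint is given for every small $\delta>0$, with the same number of rooms. We write $\approx$ for equality up to an error that tends to zero uniformly as $\delta\to0$.

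The blueprint has *order* $K$ and *length bound* $\Lambda\ge1$ if the following hold for some constant $\kappa\neq0$.

- **(B1)** On $R\cap R'$ we have $\varphi_R\approx\varphi_{R'}$, and $\psi_R-\psi_{R'}\approx$ an even integer. Some room containing $g$ has $\psi(g)\approx0$.
- **(B2)** $\varphi_{R^0}(\sigma^0(t))\approx\varphi_{R^1}(\sigma^1(t))$, and $\psi_{R^b}(\sigma^b(t))\approx\kappa t-b$ for $b=0,1$.
- **(B3)** For $\ell=1,\dots,K$, the value $t_\ell=\ell/\kappa$ is a parameter of the fork. There is a polygonal path from $\sigma^0(t_\ell)$ or $\sigma^1(t_\ell)$ to $g$, with each segment inside a room, whose length is $\approx T_\ell$, where $T_\ell:=\varphi(g)-\varphi(\sigma^0(t_\ell))\le\Lambda$.

Its *complexity* is the least number of boxes whose union is $\mathbb R^d\setminus X$.

**Lemma 1.** *A blueprint of complexity $k$, order $K$ and length bound $\Lambda$ yields a maze with $O(k)$ obstacles in which every $\frac1{10\Lambda}$-optimal tree has at least $K$ leaves.*

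The proof is in Appendix A.

To verify (B3), call a segment in a room *tight* if both clocks increase by exactly its length. Along a tight segment, $\psi$ is constant and $\varphi$ increases by the length. So it suffices to join the fork to the goal by tight segments, apart from pieces of total length $\approx0$.

The rest of this section proves the following.

**Lemma 2.** *In the king model, for every positive multiple $n$ of 4, there is a blueprint of complexity $O(n)$, order $K=(2n+1)^n$ and length bound $K^{O(1)}$.*

We use coordinates $(x,y,z)$ and set any others to zero. Every clock will have a gradient of the form $\pm e_i$. Put
$$a_j=2(2n+1)^{j-1},\quad w=10K,\quad Z=8w,\quad r_i=10^iw,\quad x_i=4w+r_i\qquad(1\le i,j\le n).$$
Note that $n\sum_ja_j=K-1$.

### 4.2 Nested Staircases

Let $\rho$ be the counterclockwise quarter turn of the $(x,y)$-plane. Let $\Gamma_i$ be the path with three legs and vertices
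$$(3w+r_i/4,\,-3w),\quad(x_i,\,-3w),\quad(x_i,\,3w),\quad(3w+r_i/4,\,3w).$$
Parametrize it by arclength $u$, with $u=0$ at $(3w+r_i,-3w)$. Then $u=y+4w$ on the middle leg, and $u=Z$ at $(3w+r_i,3w)$. Define the L-shaped region
$$E_i=\{(3w+\xi,\,3w+\eta):\ \xi,\eta\ge0,\ \ r_i/4\le\max(\xi,\eta)\le r_i+w\}.$$
Its side $\eta=0$ is the last leg of $\Gamma_i$, and its side $\xi=0$ is the first leg of $\rho\Gamma_i$.

*Staircase $i$* consists of the following sets, cut to the slab $Z/2\le z\le nZ+Z/2$:

- for $0\le j\le n$, the *wall* $\rho^j\Gamma_i\times[jZ-w,\ (j+1)Z+w]$;
- for $1\le j\le n$ and $h\in\{-a_j,0,a_j\}$, the *landing* $\rho^{j-1}E_i\times\{jZ+h\}$.

Walls and landings are the surfaces on which the agent moves. A wall is three rooms and a landing is two. Different staircases are disjoint, because $r_i+w<r_{i+1}/4$. Within a staircase, the walls are pairwise disjoint and so are the landings. A landing of level $j$ meets exactly walls $j-1$ and $j$.

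**All $n$ staircases together cost only $O(n)$ boxes.** Let $S=\{x>3w,\ |y|\le3w\}$ and $Q=\{x,y>3w\}$. Inside the slab, the union of the staircases is $(F\times\mathbb R)\cap G$, where
$$F=\bigcup_{i=1}^n\bigcup_{j=0}^3\rho^j(\Gamma_i\cup E_i),$$
$$G=\bigcup_{j}\big(\rho^jS\times[jZ-w,(j+1)Z+w]\big)\ \cup\ \bigcup_{j,h}\big(\rho^{j-1}Q\times\{jZ+h\}\big).$$
The planar set $F$ consists of $n$ disjoint rectilinear rings with $O(1)$ vertices each. Its complement is therefore a union of $O(n)$ rectangles. The four rotations of $S$, the four rotations of $Q$ and the central square partition the plane. Over each of these nine parts, the complement of $G$ consists of $O(n)$ intervals of heights. The complement of the intersection is the union of these two complements.

**Clocks.** Give wall $j$ the clocks $(u,\ z-jZ)$ if $j$ is even and $(z-jZ,\ u)$ if $j$ is odd. In both cases add $j(Z+r_i)$ to both clocks.

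Consider a landing of odd level $j$ and offset $h$, in the coordinates $(\xi,\eta)$ of $E_i$. Give it the clocks
$$(-\xi,\ \eta-r_i+h)+j(Z+r_i)(1,1).$$
On the side $\eta=0$, wall $j-1$ has $u=Z+r_i-\xi$ and $z-(j-1)Z=Z+h$, so the clocks agree. On the side $\xi=0$, wall $j$ has clocks $(h,\ \eta-r_i)+j(Z+r_i)(1,1)$. Stepping onto wall $j$ thus preserves $\varphi$ and changes $\psi$ by the even integer $h$. For even $j$, exchange the two landing clocks; the change is then $-h$.

Near either face of the slab, let $\zeta$ denote $z$ minus the height of that face. Since $4\mid n$, the middle leg lies in the plane $x=x_i$ at both ends of the staircase. Its clocks there are $(y,\zeta)$ plus a multiple of $(1,1)$.

**Claim 2.** *Let $\psi_0,\dots,\psi_n\in[-K,K]$ satisfy $\psi_j-\psi_{j-1}\in\{0,\pm a_j\}$. Then each staircase has a tight path from the point $y=2\psi_0$ of the middle leg at the bottom to the point $y=2\psi_n$ of the middle leg at the top.*

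*Proof.* On a wall, increase $u$ and $z$ at equal speed. At level $j$, choose the landing that changes the imbalance from $\psi_{j-1}$ to $\psi_j$. When the path reaches its height, $|u-Z|\le2K+a_j<w$. The path is therefore on the last leg, at a point $(\xi,0)$ with $|\xi-r_i|<w$. The segment from $(\xi,0)$ to $(0,\xi)$ is tight. It stays in $E_i$, since $\xi/2\ge r_i/4$ and $\xi\le r_i+w$. Continue on wall $j$. ∎

The agent will climb the odd staircases and descend the even ones. On the even staircases we negate both clocks, which makes the reversed paths tight.

### 4.3 Connectors

For odd $i$, we join the tops of staircases $i$ and $i+1$. Measure $x$ from $x_i$, and put $\Delta=x_{i+1}-x_i\ge90w$ and $H=w+\Delta/2$. Use the following five rooms.

| Room, in coordinates $(x,y,\zeta)$ | Clocks |
|---|---|
| $\{0\}\times[-w,w]\times[0,2w]$ | $(y,\ \zeta)$ |
| $[0,\Delta-w]\times\{w\}\times[0,H]$ | $(w+x,\ \zeta)$ |
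| $[w,\Delta-w]\times[w,2w]\times\{H\}$ | $(w+x,\ H-w+y)$ |
| $[w,\Delta]\times\{2w\}\times[0,H]$ | $(w+x,\ \Delta+3w-\zeta)$ |
| $\{\Delta\}\times[-w,2w]\times[0,3w]$ | $(\Delta+3w-y,\ \Delta+3w-\zeta)$ |

Only consecutive rooms meet, and their clocks agree where they do. The connector touches the two staircases only on their middle legs. There its clocks are $(y,\zeta)$ and $(-y,-\zeta)+(\Delta+3w)(1,1)$, respectively. For $|\theta|\le2K$, the path through
$$(0,\theta,0),\ \ (0,w,w-\theta),\ \ (\tfrac\Delta2+\theta,w,H),\ \ (\tfrac\Delta2+\theta+w,2w,H),\ \ (\Delta,2w,2w+\theta),\ \ (\Delta,-\theta,0)$$
is tight, with imbalance $\theta/2$.

For even $i<n$, join the bottoms of staircases $i$ and $i+1$ by the image of this connector under $(y,\zeta)\mapsto(-y,-\zeta)$. The goal is $g=(x_n,0,Z/2)$, at the bottom of the last staircase, where $\psi(g)=0$.

### 4.4 The Fork

Below staircase 1, with $x$ measured from $x_1$, add four rooms.

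| Room, in coordinates $(x,y,\zeta)$ | Clocks |
|---|---|
| $\{0\}\times[-3w,w]\times[-w,0]$ | $(y,\ \zeta)$ |
| $R^0=[0,4w]\times[-3w,0]\times\{-w\}$ | $(y,\ -w-x)$ |
| $[0,4w]\times[-3w,0]\times\{1-w\}$ | $(y,\ 1-w-x)$ |
| $R^1=[w,3w]\times\{-3w\}\times[\delta-w,\,1-w]$ | $(\zeta-2w-1,\ 1-w-x)$ |

These clocks agree on all intersections. The fork is $[w,3w]\times\{-3w\}\times[-w,\delta-w]$, with parameter $t=x-2w$. On its two sides the clocks are $(-3w,-3w-t)$ and $(-3w-1+\delta,\,-3w+1-t)$. So (B2) holds with $\kappa=1/2$.

**Putting it all together.** The entrance, the staircases and the connectors form a chain. Adding a suitable multiple of $(1,1)$ to the clocks of each piece gives (B1). On either side of the slab, the pieces occupy disjoint ranges of $x$ and have $O(1)$ rooms each. The complexity is therefore still $O(n)$.

For (B3), fix $1\le\ell\le K$ and let $b=\ell\bmod2$. Start at $\sigma^b(2\ell)$ and increase both clocks at equal speed, passing through the horizontal room at height $\zeta=b-w$. Up to an error $O(\delta)$, this path enters staircase 1 with imbalance $\ell-b$, an even integer in $[0,K-1]$.

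Using balanced digits in base $2n+1$, write $\ell-b=\sum_jc_ja_j$ with $|c_j|\le n$. Each level $j$ is passed $n$ times. On $|c_j|$ of these passes, change the imbalance by $-\operatorname{sign}(c_j)a_j$, and on the others leave it unchanged. The imbalance always has absolute value at most $\sum_j|c_j|a_j<K$, so Claim 2 and the connector paths apply. It ends at zero, so the path ends at $g$. Its length is $O(n10^nw)=K^{O(1)}$. This proves Lemma 2. ∎

## 5 Algorithm for Building a Matching Policy

This section concerns the king model. Translate the goal to $0$.

Partition each coordinate axis into at most $2k+3$ integer intervals, so that $\{0\}$ is one of them and the projection of every obstacle is a union of them. Products of these intervals are *cells*. There are at most $q=(2k+3)^d$ cells, and each is entirely free or entirely blocked. Let $\mathcal E$ be the set of all finite interval endpoints. It has size $O(k)$ and contains $0$ and $\pm1$.

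All distances below are in $\ell_\infty$. Within a free cell, any two states are joined by a walk whose cost is their distance. A shortest walk can therefore be chosen so that it never returns to a cell it has left.

### 5.1 From a Value Function to a Tree

**Lemma 3.** *Let $Y\subset\mathbb Z$ be finite. Suppose that on each cell, a function $U$ is either identically $\infty$ or is built by minima and maxima from the functions $y$ and $y\pm s_i$ with $y\in Y$. Then the greedy policy $s\mapsto\arg\min_aU(s+a)$, with ties broken in a fixed order, has a tree of depth $O(\log(k+|Y|))$.*

*Proof.* Locate each $s_i$ in $\mathcal E+\{-1,0,1\}$ by binary search. This determines the cell of every $s+a$. Next locate each $s_i$, $2s_i$ and $s_i\pm s_j$ in $Y-Y+\{-2,\dots,2\}$. This determines all comparisons among the numbers $y$ and $y\pm(s+a)_i$, over all $y,a,i$. Hence it determines the greedy action. ∎

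### 5.2 The Optimal Policy

**Lemma 4.** $D(k,0)=O(k\log k)$.

*Proof.* Fix a sequence of distinct free cells $C_0,\dots,C_r=\{0\}$, with $r\geq 1$ and consecutive cells at distance 1. Let $s\in C_0$. We claim that a walk from $s$ can follow this sequence, entering $C_j$ at integer time $t_j$, if and only if
$$t_l\ge\operatorname{dist}(s,C_l),\qquad t_{l+1}\ge t_l+1,\qquad t_l\ge t_{j+1}-1+\operatorname{dist}(C_j,C_l)\quad(l\ge j+2).$$

Necessity is clear. For sufficiency, let $B_0=\{s\}$, and for $1\le t\le t_r$ let $B_t$ be the cell prescribed at time $t$. The inequalities give $\operatorname{dist}(B_t,B_{t'})\le|t-t'|$. Let $b_i(t)$ be the lower endpoint of $B_t$ in coordinate $i$, possibly $-\infty$, and define
$$x_i(t)=\max_{t'}\big(b_i(t')-|t-t'|\big).$$
This is an integer that changes by at most 1 per step. It is at least $b_i(t)$, and the distance bound shows that it is at most the upper endpoint of $B_t$. So $x(t)$ is the required walk.

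The least feasible $t_r$ is a longest-path value in this acyclic system of inequalities. It equals $\max_l(\operatorname{dist}(s,C_l)+\lambda_l)$, where each $\lambda_l$ is independent of $s$ and is a sum of at most $q$ terms of the form $1$ or $\operatorname{dist}(C_j,C_{j'})-1$. The value $V^*(s)$ is the minimum of this expression over all sequences.

Thus Lemma 3 applies to $U=V^*$, set to $\infty$ on blocked cells. We can take $Y$ to be the set of integer combinations of $\mathcal E$ with coefficients of size $O(q)$. Then $|Y|=q^{O(k)}$. ∎

### 5.3 Near-Optimal Policies

**Lemma 5.** $D(k,\varepsilon)=O(\log(k/\varepsilon))$ *for* $\varepsilon>0$.

*Proof.* Put $h=\lceil5q/\varepsilon\rceil$ and
$$W=\mathcal E\cup\{\pm\lfloor j|e|/h\rfloor:\ e\in\mathcal E,\ 0\le j\le h^2\}.$$
Call the free points of $W^d$ *waypoints*. Join two waypoints if they share a cell or are at distance 1, and weight the edge by their distance. Let $f(v)$ be the graph distance from $v$ to $0$. Define
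$$U(s)=\min\{\|s-v\|_\infty+f(v):\ v\text{ is a waypoint in the cell of }s\}.$$

If $0<U(s)<\infty$, a step toward the next waypoint lowers $U$ by at least 1. So the greedy policy costs at most $U(s)$. There are $(k/\varepsilon)^{O(1)}$ waypoints, so Lemma 3 gives the required depth.

It remains to show that $U(s)\le(1+\varepsilon)V$, where $V=V^*(s)\ge1$ is finite. Take a shortest walk with fewer than $q$ changes of cell. It lies in $[-V,V]^d$.

For each step $x\to x'$ that changes cell, obtain $v$ by rounding every coordinate of $x$ toward zero into $W$. Rounding preserves the cell, because $W\supseteq\mathcal E$. In a coordinate where the step changes interval, both $x_i$ and $x'_i$ are in $\mathcal E$. Obtain $v'$ from $v$ by replacing those coordinates with $x'_i$. Then $v'$ is a waypoint adjacent to $v$, in the cell of $x'$. These waypoints form a route from $s$ to $0$.

Let $M\ge1$ be the largest $|e|\le V$ with $e\in\mathcal E$. There are three cases.

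- **$V\le h$.** Every state of the walk is a waypoint, so $U(s)\le V$.
- **$h<V\le hM$.** We have $\|v-x\|_\infty\le M/h+1\le2V/h$, and so $\|v'-x'\|_\infty\le3V/h$. The route costs at most $V+5qV/h$.
- **$V>hM$.** Round into $\mathcal E$ instead of $W$. All waypoints of the route then lie in $[-M,M]^d$. It costs at most $V+M+q(2M+1)\le V+4qV/h$.

In each case $U(s)\le(1+\varepsilon)V$. ∎

## 6 Conclusion and Open Problems

From dimension three on, optimal policies of logarithmic depth do not survive the addition of a useful diagonal action. For king moves we found the full price of interpretability. Exact optimality is expensive, but the relative loss falls exponentially with the depth. The hard mazes have exponentially large coordinates. This is unavoidable, since binary search identifies the state in an enclosed maze of side $L$ with $O(\log L)$ tests.

Three questions remain. Does every shortcut force depth $\Omega(k\log k)$? Does any action model require more? Our staircases rely on overlapping obstacles; is the depth for king moves $O(k)$ when the obstacles in $\mathbb Z^3$ are disjoint?

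## Appendix A: Analysis

**Claim 3.** *Let $C=d|A|$. In the absence of obstacles, any states $s,s'$ are joined by a walk of cost at most $N(s'-s)+C$ that stays within $\ell_\infty$-distance $C$ of the segment between them.*

*Proof.* By linear programming duality, $s'-s=\sum_a\lambda_aa$ for some $\lambda\ge0$ with $\sum_a\lambda_ac(a)=N(s'-s)$. Follow $s+\sum_a\lfloor\theta\lambda_a\rfloor a$ as $\theta$ goes from 0 to 1, making simultaneous steps in any order. This walk stays within $|A|$ of the segment. Finish with at most $d|A|$ axis moves. ∎

*Proof of Lemma 1.* We choose $\delta$ small, and then a scale $L$ large with $L\delta$ an even integer. We write $o(1)$ for errors that these choices make arbitrarily small. Translate the blueprint so that $\sigma^0$ lies on a coordinate axis.

**The maze.** A state is free if it lies within $\ell_\infty$-distance $C+1$ of $LX$, or lies in $L\Pi$. The goal is a state nearest to $Lg$.

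To count obstacles, define a map $\nu$ coordinatewise. Put $\nu(s)_i=\gamma$ if $|s_i-L\gamma|\le C+1$ for the $i$-th coordinate $\gamma$ of some room corner. Otherwise put $\nu(s)_i=s_i/L$. For large $L$, this map is well defined and monotone in each coordinate, so preimages of boxes are boxes. A state $s$ is within $C+1$ of $LX$ exactly when $\nu(s)\in X$. Removing $L\Pi$ from a box leaves at most $2d$ boxes. The blocked states are thus a union of at most $2dk$ boxes. To make them bounded, cut them to a large box surrounding the free states. The states outside that box cannot reach the goal.

Call the line of states halfway between the long sides of $L\Pi$ the *midline*. For large $L$, all its free neighbors lie in $L\Pi$. Let $s_\ell$ be the midline state with parameter nearest to $t_\ell$.

**An upper bound on the cost.** From $s_\ell$, use axis moves to reach the appropriate side of the fork. Then follow the path of (B3), applying Claim 3 to each segment with its endpoints rounded. Each such walk stays in one thickened room, which is a free box, so it cuts no corners. This gives $V^*(s_\ell)\le L(T_\ell+o(1))$. A $\frac1{10\Lambda}$-optimal policy $\pi$ therefore satisfies
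$$V^\pi(s_\ell)/L\le T_\ell+\tfrac1{10}+o(1).\tag{1}$$

**A lower bound on the cost.** Both clock gradients of a room $R$ lie in $P$, so
$$N(y-x)\ge\varphi_R(y)-\varphi_R(x)+|\psi_R(y)-\psi_R(x)|.\tag{2}$$

Let $s'_\ell$ be the last midline state on the trajectory of $\pi$ from $s_\ell$. Let $t$ be its parameter, and suppose that the next step goes toward side $b$. Apply (2) with the clocks of $R^0$. The cost up to $s'_\ell$, divided by $L$, is at least
$$\varphi(\sigma^0(t))-\varphi(\sigma^0(t_\ell))+|\kappa t-\ell|-o(1).\tag{3}$$

For the rest of the trajectory, regard the two halves of $\Pi$ as extra rooms, with the clocks of $R^0$ and $R^1$. Condition (B1) holds between either half and any original room. Assign each later state of $L\Pi$ to its half. Assign each other state to a room whose thickening contains it, using for the goal the room in (B1). Consecutive states are never assigned to opposite halves, since the midline is not visited again.

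Let $R_1$ be half $b$. Given $R_j$, let $R_{j+1}$ be the room of the state that follows the last state assigned to $R_j$. This produces distinct rooms $R_1,\dots,R_r$, ending with the room of the goal.

At each switch, the agent is within $C+2$ of both $LR_j$ and $LR_{j+1}$. For large $L$ these boxes must intersect. Checking each coordinate shows that the agent is within $C+2$ of $Lx_j$ for some $x_j\in R_j\cap R_{j+1}$. Put $x_0=\sigma^b(t)$ and $x_r=g$. Since $r$ is bounded independently of $L$ and $\delta$, the remaining cost divided by $L$ is at least $\sum_jN(x_j-x_{j-1})-o(1)$.

Apply (2) to each term. By (B1), the means telescope, and the imbalances telescope modulo 2. Together with (B2), this bounds the remaining cost, divided by $L$, from below by
$$\varphi(g)-\varphi(\sigma^0(t))+\operatorname{dist}(\kappa t-b,\,2\mathbb Z)-o(1).\tag{4}$$

**Alternation.** Adding (3) and (4) and comparing with (1) gives
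$$|\kappa t-\ell|+\operatorname{dist}(\kappa t-b,\,2\mathbb Z)<\tfrac12 .$$
Hence $s'_1,\dots,s'_K$ lie in order on the midline. By the triangle inequality, $b\equiv\ell\pmod2$. So the actions at consecutive states point to opposite sides of the fork, and Claim 1 applies. ∎

*Proof of Theorems 2 and 3.* The upper bound in Theorem 2 follows from Lemmas 4 and 5.

We first show that $D(k,\varepsilon)=\Omega(\log k)$ in every model. Take a planar serpentine corridor of width one. It has $\Omega(k)$ columns $\{2j\}\times[-2,2]$, joined alternately at the top and the bottom, with the goal at one end. A policy that reaches the goal must move alternately up and down at the states $(2j,0)$, so Claim 1 applies. For bounded $k$ it suffices that a constant policy fails in the empty maze.

In the king model, take the largest $n$ in Lemma 2 for which Lemma 1 gives at most $k$ obstacles and $\varepsilon\le1/(10\Lambda)$. The depth is then
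$$\Omega(n\log n)=\Omega(\min\{k\log k,\log(1/\varepsilon)\}).$$
If no such $n$ exists, this minimum is $O(1)$. Combining this with $\Omega(\log k)$ proves Theorem 2. The same argument with Lemma 6 below proves Theorem 3. ∎

## Appendix B: Arbitrary Shortcuts

**Lemma 6.** *In a model with $d\ge3$ and a shortcut, for every $n\ge1$ there is a blueprint of complexity $O(n)$, order $K=2^n$ and length bound $O(nK)$.*

A shortcut excludes a vertex of $[-1,1]^d$ from $P$. Let $m$ be the least number of coordinates onto which the projection of $P$ is not a full cube. Since $\pm e_i\in P$, we have $m\ge2$. After permuting and reflecting coordinates, no $p\in P$ has $p_1=\dots=p_m=1$.

In both cases below we build stages $0,\dots,n$. Stage 0 contains the fork. Stage $j\ge1$ lets a tight path either keep its imbalance or lower it by $2^j$. A path from $\sigma^b(t_\ell)$, with $b=\ell\bmod2$, starts with the even imbalance $\ell-b\in[0,K]$. Its binary expansion tells the path how to reach imbalance zero.

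### B.1 The Case $m=2$

Let $\bar P$ be the projection of $P$ to the first two coordinates. For $p\in\bar P$ and $i=1,2$, put
$$v_i(p)=\max\{\lambda:\ p-\lambda e_i\in\bar P\}.$$

**Claim 4.** *Some edge of $\bar P$ with a strictly positive outer normal contains a segment $[p,p']$ on which $v_1$ and $v_2$ are affine, positive and not proportional.*

*Proof.* Let the top side of $\bar P$ be $[x_0,x_1]\times\{1\}$ and its right side be $\{1\}\times[y_0,y_1]$. Then $x_0\le0\le x_1<1$ and $y_0\le0\le y_1<1$. The boundary arc from $p^{\rm t}=(x_1,1)$ to $p^{\rm r}=(1,y_1)$ consists of edges with strictly positive normals. On this arc, $v_1$ and $v_2$ are continuous and piecewise affine, and they are positive except possibly at its ends. If the claim fails, then $v_2=\mu v_1$ on the whole arc, for a single constant $\mu$.

Let the chord from $(x_0,1)$ to $(1,y_0)$ have slope $-\lambda<0$. It contains a point at height $y_1$, so $v_2(p^{\rm r})\le\lambda v_1(p^{\rm r})$. Since $v_1(p^{\rm r})\ge1$, we get $\mu\le\lambda$.

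We now show that $v_2(p^{\rm t})>\lambda v_1(p^{\rm t})$, which is a contradiction. If $x_0=x_1$, then $v_1(p^{\rm t})=0$ and $v_2(p^{\rm t})=2$. Otherwise, the point at distance $\lambda v_1(p^{\rm t})$ below $p^{\rm t}$ is interior to the chord. The origin lies on or below the line of the chord, so $(-\frac12,-\frac12)\in\bar P$ lies strictly below it. By convexity, $\bar P$ extends strictly below that interior point. ∎

The vectors $\mathbf v_i=(v_i(p),v_i(p'))$, for $i=1,2$, are positive and linearly independent. When they are scaled to have equal coordinate sums, their difference is a nonzero multiple of $(1,-1)$. So, after exchanging $p$ and $p'$ if necessary, there are $h_1,h_2>0$ with
$$h_1\mathbf v_1-h_2\mathbf v_2=(1,-1).$$

Let $u$ be an outer normal of $\bar P$ along $[p,p']$. The segment from $p-v_i(p)e_i$ to $p'-v_i(p')e_i$ also lies on the boundary. Let $u^i$ be an outer normal there; its $i$-th coordinate is negative. Put $\tau(x)=(p\cdot x,\ p'\cdot x)$ for $x\in\mathbb R^2$.

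All rooms will have third coordinate $O(n\delta)$ and further coordinates zero. We may therefore specify clock gradients in $\bar P$ and lift them arbitrarily to $P$, which changes the clocks by $\approx0$. Choose $B$ to be a sufficiently large constant multiple of $K$, and then $M$ a sufficiently large constant multiple of $B$.

**Halls.** For $0\le j\le n+1$, hall $j$ is the horizontal rectangle at height $4j\delta$ with opposite corners $-Mu$ and $(2n+4)Mu$. Its clocks are $\tau+(2^j-1)h_2\mathbf v_2$. Hall 0 is $R^0$.

An extra hall $R^1$ lies at height $\delta$, with opposite corners $-Mu$ and $\frac32Mu$. Its clocks are $\tau+(-1,1)$.

Put $\kappa=(p_1-p_1')/2\ne0$. The fork joins $R^0$ and $R^1$ above the segment $\{te_1:|t|\le K/|\kappa|\}$. This gives (B2).

**Booths.** For $0\le j\le n$ and $i=1,2$, let $o=(2j+i)Mu$. Booth $(j,i)$ is the rectangle
$$o_i-2^jh_i\le x_i\le o_i,\qquad|x_{3-i}-o_{3-i}|\le B$$
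at height $(4j+2)\delta$. One vertical rectangle joins its entrance side $x_i=o_i$ to hall $j$. Another joins its opposite side to hall $j+1$. The only exception is booth $(0,1)$, whose entrance is joined to $R^1$. The entrance of booth $(0,2)$ misses $R^1$, because $M$ is large.

Give the booth and its two vertical rectangles the clocks of its entrance hall plus $(o_i-x_i)\mathbf v_i$. Their gradients lie in $\bar P$ by the definition of $v_i$.

The clocks agree at all entrances. They also agree at all exits, except that leaving booth $(j,1)$ with $j\ge1$ changes them by $-2^j(1,-1)$. Place $g$ in the last hall, on the line $\psi=0$ and within $O(K)$ of $(2n+3)Mu$. Then (B1) holds.

Direction $u$ is tight in the halls, and direction $u^i$ is tight in booth $(j,i)$. A path in a hall with imbalance in $[0,K]$ stays within $O(K)$ of the line $\mathbb Ru$. Crossing a booth displaces it by $O(K)$. These constants do not depend on $B$ or $M$. So the path meets the entrance of whichever available booth it chooses next, and leaves through the opposite side. Once its imbalance is zero in the last hall, it runs into $g$. This proves (B3), with length $O(nK)$.

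The rooms use $O(n)$ distinct heights, and every horizontal plane meets $O(1)$ rooms. The complexity is therefore $O(n)$.

### B.2 The Case $m\ge3$

Put $\omega=e_2+\dots+e_m$ and
$$f(s)=\max\{p\cdot\omega:\ p\in P,\ p_1=s\},\qquad -1\le s\le1 .$$
This function is concave and piecewise affine. Its maximum is $m-1$ by the minimality of $m$, while $f(1)<m-1$. So it is affine with some slope $\gamma\ne0$ between two points $s,s'$, which we name so that $f(s)>f(s')$. Let $p,p'\in P$ attain $f(s),f(s')$. Put $\kappa=(s-s')/2$ and $\bar f=(f(s)+f(s'))/2$.

Let $M$ be a sufficiently large constant multiple of $K$. Every room is the product of $[-M,M]$ in coordinate 1 with a box in coordinates $2,\dots,m$, and any other coordinates are zero. Its clocks are $x_1(s,s')$ plus an *offset* that is independent of $x_1$. We use two kinds of cross-section.

- **A corridor** is a directed axis-parallel segment, along which both offsets grow at unit speed. Suitable gradients exist in $P$, because all projections of $P$ to two coordinates are full squares. Moving along the corridor is tight.
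- **A cube** of side $h$ has clock gradients $p$ and $p'$. From its lowest corner to its highest, the offset grows by $h\bar f(1,1)+h\gamma\kappa(1,-1)$. The direction $\omega-\gamma e_1$ is tight, since by concavity both $s$ and $s'$ maximize $t\mapsto f(t)-\gamma t$.

Stage $j$ joins the junctions $jM\omega$ and $(j+1)M\omega$ by two lanes. The *plain lane* follows corridors of length $M$ in the directions $e_2,e_4,\dots,e_m,e_3$, in this order.

The *cube lane* first goes a distance $M/2$ in direction $e_3$. It then crosses a cube of side $h=2^j/(\gamma\kappa)$. It finishes with corridors in the directions $e_3,e_4,\dots,e_m,e_2$. In the middle of its last corridor, insert a rectangular detour toward $+e_3$ that adds length $(m-1-\bar f)h$.

Projecting to coordinates 2 and 3 shows that the lanes meet only at the junctions. Both lanes add the same amount to the mean offset. The cube lane also adds $2^j(1,-1)$.

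Define the offsets at the junctions by following the plain lanes, starting from zero. Leaving the cube lane of stage $j\ge1$ then preserves $\varphi$ and lowers $\psi$ by $2^j$.

In stage 0, turn the first stretch of length $\delta$ of the cube lane into the fork. Subtract $(1,-1)$ from the clocks on the rest of that lane, so that they agree with the plain lane at the next junction. Put $g=(n+1)M\omega$. Conditions (B1) and (B2) follow.

Along the tight paths, $x_1=O(K)$, so they stay inside the rooms. At the last junction $\psi=\kappa x_1$, so a path with imbalance zero ends at $g$. This gives (B3), with length $O(nK)$.

Stage $j$ has $O(1)$ rooms and lies in the slab $jM\le x_2\le(j+1)M$, so the complexity is $O(n)$. This proves Lemma 6. ∎
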